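# The Communication Cost of Clustering Two-Component Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds one sample from a symmetric two-component Gaussian mixture in $\mathbb R^p$. We determine how many bits they must exchange to cluster the samples. The answer is an explicit formula that covers every dimension and both partial and exact recovery. It is sharp up to a factor $1+o(1)$ and one extra bit per player. The lower bound allows arbitrary quantizers and unlimited interaction, and the upper bound comes from an eight-round polynomial-time protocol. In particular, quantization need not raise the exact recovery threshold at all. As $p\to\infty$, $\frac14\log_2\frac43\approx0.104$ bits per entry reach the threshold for unquantized data, and this constant is optimal when $p\gg n\log n$. When $p\ll\sqrt{n\log n}$, $1+o(1)$ bits per *sample* suffice.

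## 1 Introduction

When data are spread over many devices, communication can be the main cost of clustering them. We study this cost in the model
$$X_i=\eta_i\theta+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,I_p),\qquad i=1,\dots,n,$$
with unknown labels $\eta\in\{-1,1\}^n$ and an unknown center satisfying $\|\theta\|\ge\Delta$. The misclassification rate is
$$\ell(\hat\eta,\eta)=\frac1n\min_{\varsigma=\pm1}\#\{i:\hat\eta_i\ne\varsigma\eta_i\}.$$

For unquantized data, Ndaoud [2] showed that the minimax rate is $\exp(-(1+o(1))r^2/2)$ as $r\to\infty$, and that the exact recovery threshold is $\bar\Delta$ (see also [3]). Here
$$r^2=\frac{\Delta^4}{\Delta^2+p/n},\qquad \bar\Delta^2=\Big(1+\sqrt{1+\tfrac{2p}{n\log n}}\Big)\log n ,$$
so that $\Delta=\bar\Delta$ corresponds to $r^2=2\log n$.

Our starting point is the work of Chen and Yang [1]. They quantize every entry to one dithered bit and obtain exact recovery, under sub-Gaussian noise, at squared separation about $2\log(np)\bar\Delta^2$. Their lower bound concerns that particular quantizer and does not match in high dimensions. Their work leads to a broader question:

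> *How many bits does it take to cluster as accurately as with the unquantized data?*

We answer it in the blackboard model, where each message may depend on all earlier ones. For an explicit quantity $B^*$, every protocol needs $(1-o(1))(n+B^*)$ bits, and $(1+o(1))(2n+B^*)$ bits suffice. For exact recovery with $\Delta$ just above $\bar\Delta$, the cost is as follows.

| Dimension | Total number of bits |
|---|---|
| $p\ll\sqrt{n\log n}$ | $n$ |
| $\sqrt{n\log n}\ll p\ll n\log n$ | an explicit multiple of $p^2/\log n$ |
| $p\asymp n\log n$ | an explicit multiple of $np$ |
| $p\gg n\log n$ | $\frac14\log_2\frac43\cdot np$ |

Earlier work gives order-optimal communication bounds for mean estimation [4, 5] and protocols that approximate clustering objectives on worst-case data [6]. Sharp constants are known for some two-party problems: inner products of separately quantized vectors [7], interactive estimation of a correlation [8], and one-way correlation testing [9]. Our problem has $n$ parties, finite samples, and per-sample error probabilities as small as $1/n$. Moreover, a protocol may spend many bits on a few doubtful samples, and this possibility changes the leading constant.

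Several ingredients are borrowed. The protocol uses Gaussian data splitting [16], channel simulation by rejection sampling [15], and Forney's idea of erasing and retransmitting [14]. It also uses the leave-one-out statistic of [2] and the Haar rotation of [1]. The lower bound uses Oohama's entropy power argument [13]. It further needs an inequality for rectangles under correlated Gaussian inputs, which we prove here, in the spirit of [8, 10, 11] and of the partition bound [12].

**Notation.** Logarithms and information quantities are in base $e$ unless marked. We write $\|\cdot\|$ for the Euclidean norm, $H$ for entropy and $h$ for differential entropy. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. Implicit constants may depend on the constant $\nu$ of Assumption 2.1.

**Overview.** Section 2 gives the protocol and its guarantees, Section 3 gives the lower bound, and Section 4 concludes. Complete proofs are in the appendices.

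## 2 Main Results

Player $i$ sees only $X_i$. The players have public and private randomness and write bits on a common blackboard. The public randomness and the bits written so far determine who writes next, when to stop, and the output $\hat\eta$. We write $\Pi$ for the transcript and $|\Pi|$ for its length.

A sequence of protocols is *$\delta$-accurate* on a set of centers if $\mathbb P(\ell(\hat\eta,\eta)\ge\delta)\to0$ uniformly over those centers and all $\eta$. The case $\delta=1/n$ is exact recovery.

**Assumption 2.1.** The parameters $p,\Delta,\delta$ depend arbitrarily on $n$, subject to $1/n\le\delta\to0$ and
$$r^2\ge(2+\nu)L,\qquad L:=\log(1/\delta),$$
for a fixed $\nu\in(0,1]$.

By [2], this asks only that the target be attainable from the raw data with a small margin. Put
$$s=\frac{\Delta^2}{p},\qquad u=ns,\qquad N=\frac n{1+u},\qquad L_0=\min\{L,\log(1+u)\},$$
so that $r^2=\Delta^2u/(1+u)=ps^2N$. For $\rho\in[0,1]$ define the increasing function
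$$\Gamma(\rho)=r^2\Big(1-\frac{(1-\rho)^2}{1+u\rho}\Big)=\rho r^2+(1-\rho)\Delta^2\frac{u\rho}{1+u\rho}.\tag{2.1}$$
The cost of clustering is governed by
$$B(\gamma)=\frac{np}2\log_2\frac1{1-\Gamma^{-1}(\gamma)},\qquad \gamma^*=\frac{(\sqrt L+\sqrt{L_0})^2}2,\qquad B^*=B(\gamma^*).$$
Its order of magnitude is $B^*\asymp p^2\log(1/\delta)/\Delta^4$ (Lemma D.1).

Fix a small $\epsilon>0$ and let $\beta=\epsilon^2$. The protocol uses two operations.

*Shares.* Let $X\sim\mathcal N(\mu,I)$ and let $Z$ be an independent standard Gaussian vector. Then
$$A=\sqrt\rho X+\sqrt{1-\rho}\,Z,\qquad C=\frac{X-\sqrt\rho A}{\sqrt{1-\rho}}$$
are independent, with laws $\mathcal N(\sqrt\rho\mu,I)$ and $\mathcal N(\sqrt{1-\rho}\,\mu,I)$. We call $A$ a *$\rho$-share* of $X$ and $C$ its complement. Publishing a $\rho$-share costs about $\frac p2\log_2\frac1{1-\rho}$ bits (Lemma D.2).

Below, player $j$ forms a vector $V_j$. Given $\varrho$-shares $A_j$ of these vectors, with $A_j=V_j$ when $\varrho=1$, set
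$$\hat\theta_i(m,\varrho)=\frac{s\sqrt\varrho}{1+m\varrho s}\sum_{j\le m,\ j\ne i}A_j .$$

*Queries.* After publishing a vector $A$, player $i$ may *query* the first $m$ players. Each $j\le m$ with $j\ne i$ then writes $\langle A,V_j\rangle/\sqrt p$, rounded randomly and without bias to an adjacent multiple of $\beta$, in a signed unary code. This gives player $i$ the value $\langle A,\hat\theta_i(m,1)\rangle$ up to rounding.

**Algorithm 1 (Clustering with appeals).** Set $\gamma=(1+\epsilon)\gamma^*$, $\rho=\Gamma^{-1}(\gamma)$ and $\vartheta=(1+\epsilon/2)(L-L_0)/2$.

1. **Initialization.** Each player splits $X_j$ into independent shares $X_j^{(1)},X_j^{(2)},X_j^{(3)}$ with fractions $\beta,\beta,1-2\beta$. The first $k_0=\lceil N/\sqrt L\rceil$ players publish $X_j^{(1)}$. Let $w$ be the top left singular vector of the matrix with these columns. Each player privately sets $\tilde\eta_j=\operatorname{sign}\langle w,X_j^{(2)}\rangle$ and $V_j=\tilde\eta_jX_j^{(3)}$.
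2. **Screening.**
   - If $u\le\beta^{-2}$, every player $i$ publishes a $\rho$-share $A_i$ of $V_i$, keeps its complement $C_i$, queries everyone, and computes
   $$T_i=\sqrt\rho\,\langle A_i,\hat\theta_i(n,1)\rangle+\sqrt{1-\rho}\,\langle C_i,\hat\theta_i(n,\rho)\rangle .$$
   - If $u>\beta^{-2}$, the first $k=\lceil n\rho/\beta\rceil$ players publish $\beta$-shares of their $V_j$. Every player computes $T_i=\langle V_i,\hat\theta_i(k,\beta)\rangle$.
3. **Verdict.** Using two bits, player $i$ announces $\hat\eta_i=\tilde\eta_i\operatorname{sign}T_i$ if $|T_i|\ge\vartheta$, and an appeal otherwise.
4. **Appeal.** An appealing player publishes a fresh $(1-\beta)$-share $A_i'$ of $V_i$ and queries the first $m_1=\min\{n,\lceil1/(\beta s)\rceil\}$ players. It announces $\hat\eta_i=\tilde\eta_i\operatorname{sign}T_i'$, where $T_i'=\langle A_i',\hat\theta_i(m_1,1)\rangle$.

The statistics $T_i$ and $T_i'$ include the rounding errors of the queries. The algorithm is preceded by a rough estimate of $\|\theta\|$, a Haar rotation and, if needed, a change of dimension (Appendix A).

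### 2.1 Recovery Guarantees

**Theorem 2.1 (Partial and exact recovery).** Under Assumption 2.1, for every fixed $\epsilon>0$ there is a protocol that is $\delta$-accurate on $\{\|\theta\|\ge\Delta\}$ and always satisfies
$$|\Pi|\le(1+\epsilon)(2n+B^*).$$
If $B^*=o(n)$, the bound improves to $(1+\epsilon)n$. The protocol uses at most eight rounds and a number of real arithmetic operations polynomial in $n$ and $p$.

Theorem 3.1 shows that $(1-o(1))(n+B^*)$ bits are necessary. Hence the *minimal cost* of $\delta$-accurate clustering is $(1+o(1))(n+B^*)$ whenever $B^*/n$ tends to $0$ or to $\infty$. In the window $B^*\asymp n$, the two bounds differ by one bit per player.

**Corollary 2.1 (Exact recovery).** If $p\to\infty$ and $\Delta^2\ge(1+\nu)\bar\Delta^2$, then $\frac14\log_2\frac43+o(1)$ bits per entry suffice for exact recovery.

Moreover, suppose $r^2\sim2b\log n$ with $b>1$ fixed. Up to a factor $1+o(1)$, the minimal cost of exact recovery is:

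- **(a)** $\dfrac{np}4\log_2\dfrac{4b}{4b-1}$, if $p\gg n\log n$.
- **(b)** $\dfrac{np}2\log_2\dfrac1{1-\rho}$, if $p\sim a\,n\log n$ with $a>0$. Here $u_0>0$ solves $au_0^2=2b(1+u_0)$, and $\rho\in(0,1)$ solves $(1-\rho)^2=(1-\frac1{4b})(1+u_0\rho)$.
- **(c)** $\dfrac{\kappa}{1-\kappa}\cdot\dfrac{p^2}{4b\log2\,\log n}$, if $p\ll n\log n$ and $p=n^{a+o(1)}$ with $\frac12<a\le1$. Here $\kappa=\dfrac{(1+\sqrt{1-a})^2}{4b}$.
- **(d)** $n$, if $p\ll\sqrt{n\log n}$.

Letting $b\downarrow1$ in (a) shows that the constant $\frac14\log_2\frac43$ cannot be lowered.

**Remark 2.1.** Compared with [1], the factor $2\log(np)$ in the separation disappears, and for large $p$ fewer than one ninth of the bits are used. The settings differ: our protocol needs feedback, vector quantization and Gaussian noise of known variance, whereas [1] quantizes entrywise without feedback under sub-Gaussian noise.

### 2.2 Technical Overview (Theorem 2.1)

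**(A) The function $\Gamma$.** Once $\rho$-shares are public, each inner product $\langle V_i,V_j\rangle$ splits into four terms. Three of them can be computed by a single player and sent as scalars. Only the product of the two private complements is lost, which explains the factor $(1-\rho)^2$ in (2.1). The resulting statistic behaves like $\mathcal N(\pm\Gamma(\rho),\Gamma(\rho))$.

**(B) The level $\gamma^*$.** The players can afford $o(N)$ appeals. Screening must therefore err with probability $o(e^{-L})$, but it may abstain with probability nearly $1/(1+u)$. For a statistic with law $\mathcal N(\pm\gamma,\gamma)$, both requirements can be met when $2\sqrt\gamma>\sqrt{2L}+\sqrt{2L_0}$. In high dimensions this is $\gamma>L/2$, a quarter of the signal-to-noise ratio $2L$ needed without appeals.

## 3 Minimax Lower Bound

**Theorem 3.1 (Minimax lower bound).** Under Assumption 2.1, every sequence of protocols that is $\delta$-accurate on $\{\Delta\le\|\theta\|\le2\Delta\}$ satisfies
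$$\sup_{\Delta\le\|\theta\|\le2\Delta,\ \eta}\mathbb E|\Pi|\ge(1-o(1))(n+B^*).$$

**Remark 3.1.** There is no restriction on the quantizers, the number of rounds, the running time, or the division of bits among the players. The bound concerns expected length, while Theorem 2.1 controls worst-case length.

*Overview of the proof.* Stating the labels takes $n$ bits. By the entropy power inequality, the remaining bits reveal a limited amount of information about a typical pair $(X_i,\sum_{j\neq i}\eta_jX_j)$. Flipping $\eta_i$ reverses the correlation of this pair. Lemma D.4 limits how fast the probability of a low-information event can change with the correlation. This forces $\gamma\ge(1-o(1))L/2$, where $B(\gamma)$ is the remaining budget.

The term $\sqrt{L_0}$ needs all the players at once. We weaken the signal of one randomly chosen player. Given $\theta$, the likelihood ratios belonging to different players are orthogonal martingales. A second moment argument then shows that the protocol cannot single out the weakened player and give it extra bits. It must often label that player as before, and from there the flipped label is closer.

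## 4 Conclusion

We have found the communication cost of clustering two symmetric Gaussian components, including its leading constant. With feedback, a fraction of a bit per entry preserves the unquantized exact recovery threshold. We have not determined the exact additive term in the window $B^*\asymp n$. The least number of rounds that attains the optimal cost is also open, as is the case of more than two components.

## Appendix A. Proof of Theorem 2.1 (Partial and Exact Recovery)

It suffices to bound the length w.h.p., since the protocol can be stopped when it reaches its budget. Fix a large constant $K$. Implicit constants may depend on $K$ but not on $\epsilon$, unless marked by a subscript. The $o(\cdot)$ terms may depend on both.

### Step 0. Preprocessing

*Scale.* In the *sign protocol*, each player writes the sign of its inner product with a public uniformly random unit vector. This recovers all labels w.h.p. when $\|\theta\|\ge n^2\sqrt p/2$. We use it if $\Delta^2>pn^4$.

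Otherwise the first $m=\lceil\sqrt L(1+p/\Delta^4)\rceil$ players write $\|X_j\|^2/p$, capped at $n^4$ and rounded to a multiple of $\min\{s,1\}/100$. We have $p/\Delta^4\le\min\{n,1/s\}/L$, and $1/s\lesssim\sqrt{B^*}$ by Lemma D.1. Hence $m=o(n)$, and this round costs $o(n+B^*)$ bits.

If a cap is reached, we run the sign protocol. When $\|\theta\|<n^2\sqrt p/2$, this happens with probability $o(1)$.

The average of the $m$ values $\|X_j\|^2-p$ has mean $\|\theta\|^2$ and variance $(2p+4\|\theta\|^2)/m=o(\|\theta\|^4)$. So if no cap is reached, w.h.p. the players learn $\|\theta\|$ within 10%. They then find an integer $l\ge0$ with $2^l\Delta\le\|\theta\|\le2.5\cdot2^l\Delta$ and replace $\Delta$ by $2^l\Delta$. By Lemma D.1 this does not increase $B^*$. At most two values of $l$ satisfy these inequalities, so a union bound lets us treat $l$ as deterministic.

*Padding.* If $s>n^{-1/4}$, the players append independent $\mathcal N(0,1)$ coordinates to reach dimension $\lceil\Delta^2n^{1/4}\rceil$. The new parameters have $r^2=(1-o(1))\Delta^2$ and $B^*\asymp L\sqrt n=o(n)$. We may therefore assume $s\le n^{-1/4}$.

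*Rotation.* The players apply a public Haar rotation and keep the first $p'=\min\{p,\lceil KpL/r^2\rceil\}$ coordinates. Note that $p'\ge1/s\to\infty$. W.h.p. the new center has squared norm $(1\pm p'^{-1/4})\|\theta\|^2p'/p$, and its squared entries are $O(s\log p')$. Take $(1-p'^{-1/4})p's$ as the new $\Delta^2$.

Now $s$ has changed by a factor $1-o(1)$, and $r^2\le2KL$. By Lemma D.1, $B^*$ has grown by a factor at most $1+C_\nu/K+o(1)$. In the new parameters $s^2=r^2/(pN)\le1/p$, so $s\log p\to0$.

After halving $\nu$, we may thus assume Assumption 2.1 together with
$$\Delta\le\|\theta\|\le3\Delta,\qquad\|\theta\|_\infty=o(1),\qquad s\le n^{-1/4},\qquad r^2\asymp L.$$
Since $sN\le1$ and $r^2=ps^2N$, it follows that
$$N\asymp\min\{n,1/s\}\gtrsim n^{1/4},\qquad p\ge\max\{LN,n^{1/4}\},\qquad B^*\asymp Np.\tag{A.1}$$
Lemma D.1 also gives $\rho\asymp1/(1+u)$ and $1-\rho\gtrsim1$.

For the analysis, we generate $A_i'$ and $T_i'$ for every $i$, whether or not $i$ appeals. At most $3n$ shares are simulated, with independent codebooks. By Lemma D.2 we may assume that all have exactly their ideal laws, at a cost $o(1)$ in probability.

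### Step 1. Initialization

The published matrix is $\mathbf A=\theta_1\eta_0^T+\mathbf Z\in\mathbb R^{p\times k_0}$. Here $\theta_1=\sqrt\beta\,\theta$, the vector $\eta_0$ lists the first $k_0$ labels, and $\mathbf Z$ is standard Gaussian. We have
$$\Delta\to\infty,\qquad k_0\Delta^2\le p,\qquad k_0\Delta^4/p\ge r^2/\sqrt L\to\infty.$$
The standard Gaussian bounds [17] give, w.h.p., $\|\mathbf Z^T\mathbf Z-pI\|_{op}\lesssim\sqrt{pk_0}$ and $\|\mathbf Z^T\theta_1\|\lesssim\sqrt{k_0}\Delta$. Hence
$$\big\|\mathbf A^T\mathbf A-pI-\|\theta_1\|^2\eta_0\eta_0^T\big\|_{op}\lesssim k_0\Delta+\sqrt{pk_0}=o(k_0\Delta^2).$$
By the Davis–Kahan theorem, the top right singular vector $z$ satisfies $|\langle z,\eta_0\rangle|\ge\sqrt{k_0}/2$. Thus $|\langle\mathbf Az,\theta_1\rangle|\gtrsim_\beta\sqrt{k_0}\Delta^2$, while $\|\mathbf Az\|\lesssim\sqrt p$. Since $w=\mathbf Az/\|\mathbf Az\|$, we get $|\langle w,\theta\rangle|\to\infty$ in probability.

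Put $\varsigma=\operatorname{sign}\langle w,\theta\rangle$, $e_j=\varsigma\tilde\eta_j\eta_j$ and $\theta_0=\varsigma\sqrt{1-2\beta}\,\theta$. Since $X_j^{(2)}$ is independent of $w$, we have $\mathbb P(e_j=-1)=o(1)$ uniformly in $j$. By Markov's inequality, w.h.p. $m^{-1}\sum_{j\le m}e_j=1-o(1)$ for each of the values $m\in\{k,m_1,n\}$ that the algorithm uses.

Condition on the first two shares of all players, within this event. The vectors $V_j\sim\mathcal N(e_j\theta_0,I)$ are then independent. Player $i$ outputs $\varsigma\eta_i$ whenever its deciding statistic has sign $e_i$.

### Step 2. Estimates and queries

Let $\alpha=\|\theta_0\|^2/\Delta^2\in[1-2\beta,9]$ and $\bar\alpha=\max\{\alpha,1\}$. For a pair $(m,\varrho)$ used by the algorithm, put $x=m\varrho s$ and $g=\Delta^2x/(1+x)\le r^2$. Then
$$\hat\theta_i(m,\varrho)=(1-o(1))\frac x{1+x}\theta_0+(1-o(1))\frac{\sqrt{sx}}{1+x}W_i,\qquad W_i\sim\mathcal N(0,I).$$
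W.h.p., for all $i$, we have $\|W_i\|^2=(1+o(1))p$ and $|\langle W_i,\theta_0\rangle|\lesssim\Delta\sqrt{\log n}$. The cross terms are then $O(\sqrt{sg\log n})=o(1)$, and
$$\langle\theta_0,\hat\theta_i(m,\varrho)\rangle=\alpha g+o(L),\qquad\|\hat\theta_i(m,\varrho)\|^2\le\bar\alpha g+o(L).\tag{A.2}$$
For a given $i$, the event (A.2) depends only on the other players' vectors and shares.

By Hoeffding's lemma, given all vectors and shares, the rounding error in a queried value $\langle A,\hat\theta_i(m,1)\rangle$ is centered and sub-Gaussian. Its variance proxy is at most $\beta^2s^2pm/(1+ms)^2\le\beta^2g$.

W.h.p. every share $A$ that may be used in a query satisfies $\|A\|^2\le2p$ and $|\langle A,\theta_0\rangle|\le\sqrt p$. The second bound uses $\Delta^4/p=r^2/N=o(1)$. Given such an $A$, the unrounded replies are independent Gaussians with bounded means and variances. Since $m\gtrsim n^{1/4}$, a $\chi^2$ tail bound and a union bound show that w.h.p. every query costs $O(m/\beta)$ bits.

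### Step 3. Error probabilities

Fix $i$ and condition on the other players' vectors and shares, within (A.2). If $u\le\beta^{-2}$, the two values of $g$ combine to $\Gamma(\rho)=\gamma$ by (2.1). If $u>\beta^{-2}$, then $\rho=O(\beta^2)$, so $k\le n$ and (2.1) gives $g=(1+O(\beta))\gamma$.

In both cases $e_iT_i$ has mean at least $\mu:=(1-C\beta)\bar\alpha\gamma$, and it is sub-Gaussian with variance proxy $(1+O(\beta))\mu$.

Let $\mu_0=(1+\epsilon/2)\gamma^*$. For small $\epsilon$ we have $\mu\ge(1+\epsilon/4)\mu_0$, and also $\mu_0\ge\vartheta\geq0$. The identities
$$\gamma^*+\tfrac12(L-L_0)=\sqrt{2\gamma^*L},\qquad \gamma^*-\tfrac12(L-L_0)=\sqrt{2\gamma^*L_0}$$
and a comparison of $\mu$ with $\mu_0$ give
$$\frac{\mu+\vartheta}{\sqrt{2\mu}}\ge\sqrt{(1+\epsilon/2)L},\qquad\frac{\mu-\vartheta}{\sqrt{2\mu}}\ge\sqrt{(1+\epsilon/2)L_0}+c\epsilon\sqrt L .$$
Since $\beta=\epsilon^2$, the sub-Gaussian tail bound yields
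$$\mathbb P(e_iT_i\le-\vartheta)=o(\delta),\qquad\mathbb P(e_iT_i<\vartheta)=o(e^{-L_0}).\tag{A.3}$$

For the appeal statistic, the choice of $m_1$ gives $g\ge(1-\beta)r^2$. Therefore
$$\mathbb P(e_iT_i'\le0)\le\exp\big(-(1-O(\beta))r^2/2\big)=o(\delta).$$
A wrong label requires $e_iT_i\le-\vartheta$ or $e_iT_i'\le0$. By Markov's inequality, w.h.p. fewer than $\delta n$ labels are wrong.

### Step 4. Counting the bits

We use (A.1) and Lemmas D.1 and D.2.

- Initialization costs $O(k_0p)=o(B^*)$.
- The screening shares cost at most $(1+O(\beta))B(\gamma)=(1+O(\epsilon))B^*$, in either case.
- The screening queries occur only if $u\le\beta^{-2}$. They cost $O_\beta(n^2)=O_\beta(N^2)=o(B^*)$.
- The verdicts cost $2n$.
- If $L_0=L$, then $\vartheta=0$ and nobody appeals. Otherwise $ne^{-L_0}=N$, so by (A.3) there are w.h.p. $o(N)$ appeals. Each costs $O_\beta(p+N)=O_\beta(p)$, for a total of $o(B^*)$.

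Choosing $K$ large and then $\epsilon$ small proves the first bound.

For the second bound, run the algorithm with $L_0$ replaced by $L$. Then $\gamma=2(1+\epsilon)L$, nobody appeals, and each verdict takes one bit. The total is $(1+o(1))n+O(B^*)$. The claims on rounds and running time follow from the description of the protocol and Lemma D.2. ∎

## Appendix B. Proof of Corollary 2.1 (Exact Recovery)

Take $L=\log n$, $\kappa=\gamma^*/r^2$ and $\rho=\Gamma^{-1}(\gamma^*)$. Then
$$(1-\rho)^2=(1-\kappa)(1+u\rho),\qquad \frac{u^2}{1+u}=\frac{nr^2}p .$$

For the first claim, $r^2\ge2(1+\nu)L$. Along a subsequence where $u$ is bounded, $\gamma^*\sim L/2$, so eventually $(1-\rho)^2\ge3/4$. Along one where $u\to\infty$, Lemma D.1 gives $\rho\to0$. Thus $B^*/(np)\le\frac14\log_2\frac43+o(1)$, and $2n=o(np)$.

In (a) we have $u\to0$, and in (b) we have $u\to u_0$. In both, $\kappa\to1/(4b)$.

In (c), $u\to\infty$, $\Delta^2\sim2b\log n$ and $L_0=(1-a+o(1))L$. So $\kappa$ tends to the stated value, $\rho\to0$ and $u\rho\sim\kappa/(1-\kappa)$. Hence $B^*\sim p^2u\rho/(2\Delta^2\log2)$, which is the stated expression.

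In (a)–(c) we have $B^*\gg n$. In (d), $B^*\lesssim p^2/\log n=o(n)$. Theorems 2.1 and 3.1 complete the proof. ∎

## Appendix C. Proof of Theorem 3.1 (Minimax Lower Bound)

We need some notation. Write $\mathbb E_c$ for expectation over jointly Gaussian standard vectors $X,Y\in\mathbb R^p$ with $\mathbb EXY^T=cI$. A function $\Phi:\mathbb R^p\times\mathbb R^p\to[0,1]$ has *weight at most $e^x$* if it is a finite sum
$$\Phi(X,Y)=\sum_va_v(X)b_v(Y),\qquad a_v,b_v\ge0,\qquad\sum_v\|a_v\|_\infty\|b_v\|_\infty\le e^x .$$
Define
$$\mathcal V(x)=p(1-e^{-2x/p}),\qquad\psi(q)=\sqrt{2\log\frac2{q+e^{-2L}}}.$$
Then $\psi(q)=O(1)$ if $q$ is bounded away from zero, and $\psi(q)\ge(1-o(1))\sqrt{2L}$ if $q\le L^2\delta$.

Suppose, for a contradiction, that along a subsequence $\sup\mathbb E|\Pi|\le(1-c_0)(n+B^*)$ for a constant $c_0>0$.

### Step 1. Fixing the labels and the public randomness

Let $\omega$ be the public randomness and let $\eta$ be uniform. W.h.p. $\eta$ lies in a set of size $e^{o(n)}$ determined by the output. By Fano's and Kraft's inequalities,
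$$(1-o(1))n\log2\le I(\eta;\Pi\mid\omega)\le H(\Pi\mid\omega)\le\mathbb E|\Pi|\log2.\tag{C.1}$$
Hence $B^*\gtrsim n$. Lemma D.1 then gives $s\to0$ and $B^*\lesssim p^2$, so $p\to\infty$.

Stop the protocol after $D=\lceil(B^*)^2\rceil$ bits. This adds $o(1)$ to its failure probability. Now draw $\theta\sim\mathcal N(0,s'I)$ with $s'=(1+p^{-1/4})s$. Its norm leaves $[\Delta,2\Delta]$ with probability $O(e^{-c\sqrt p})$, which adds $o(1)$ to both the failure probability and the expected length.

By Lemma D.1, replacing $s$ by $s'$ changes $B^*$ by a factor $1+o(1)$. We make this replacement and write $s$ again. Applying (C.1) under this prior gives
$$H(\Pi\mid\omega,\eta)\le(1-c_0/2)B^*\log2 .$$

Given $\omega$, the protocol is a finite binary tree. Let $G(\eta)$ be the set of leaves whose output has loss below $\delta$. Let $G_i(\eta)\subset G(\eta)$ consist of the leaves whose output, after the optimal global sign change, is correct at $i$. Write $\eta^i$ for $\eta$ with coordinate $i$ flipped.

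A leaf in $G_i(\eta^i)$ has at most $\delta n+1$ errors relative to $\eta$, and one of them is at $i$. So each leaf belongs to $G_i(\eta^i)$ for at most $2\delta n$ indices $i$, and
$$\mathbb E_\eta\sum_i\mathbb P_{\eta^i}(G_i(\eta))=\mathbb E_\eta\sum_i\mathbb P_\eta(G_i(\eta^i))\le2\delta n .$$
By Markov's inequality we can fix $(\omega,\eta)$ such that
$$H(\Pi)\le(1-c_0/4)B^*\log2,\qquad \mathbb P_\eta(G)=1-o(1),\qquad \sum_i\mathbb P_{\eta^i}(G_i)\le L\delta n .$$
Replacing each $X_j$ by $\eta_jX_j$, we may assume $\eta=(1,\dots,1)$. Call the resulting law $\mathbb P$.

For $t\in[-1,1]$, let $\mathbb P_{i,t}$ be the law in which $X_i=t\theta+\sqrt{1+s-t^2s}\,\varepsilon_i$ and the other samples are unchanged. Thus $\mathbb P_{i,1}=\mathbb P$, and $\mathbb P_{i,-1}$ flips label $i$. Since $\sum_i\mathbb P(G_i)\ge(1-\delta)n\,\mathbb P(G)$, all but $o(n)$ indices satisfy
$$\mathbb P(G_i)=1-o(1),\qquad\mathbb P_{i,-1}(G_i)\le L^2\delta.\tag{C.2}$$

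By Lemma D.1 there is a constant $c_1\in(0,1/4]$ such that
$$H(\Pi)\le Q:=B(\gamma)\log2,\qquad\gamma:=(1-c_1)\gamma^*.$$
Put $\rho=\Gamma^{-1}(\gamma)$ and $J=\frac p2\log\frac{1+u\rho}{(1-\rho)^2}$. By (2.1),
$$\mathcal V(J)=\gamma\,\frac{1+u}{su}.\tag{C.3}$$
Hence $2J\ge\mathcal V(J)\gtrsim L/s$, while $Q\asymp L/s^2$. It follows that
$$L=o(\mathcal V(J)),\qquad Q/J\lesssim1/s,\qquad\log Q+\log D=o(J).\tag{C.4}$$

The probability of reaching a vertex $v$, given the samples, is a product $\prod_ja_{v,j}(X_j)$ with $0\le a_{v,j}\le1$. Along a path, $a_{v,j}$ can only decrease, and it changes only when player $j$ writes. We delete the vertices with $\mathbb P(v)=0$, which are null under every $\mathbb P_{i,t}$.

Fix a small $\epsilon>0$, depending on $c_1$. By concavity, $\mathcal V((1+3\epsilon)J)\le(1+3\epsilon)\mathcal V(J)$. Passing to a further subsequence, either $L_0=o(L)$ or $L_0\gtrsim L$.

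### Step 2. The case $L_0=o(L)$

Let $S_i=\sum_{j\ne i}X_j$. By Lemma D.5 and Markov's inequality, some $i$ satisfies both (C.2) and $I(X_i,S_i;\Pi)\le(1+\epsilon)J$. Let $X,Y$ be $X_i,S_i$ scaled to unit variance. Their correlation is $\pm c$ under $\mathbb P_{i,\pm1}$, where
$$c^2=\frac s{1+s}\cdot\frac{(n-1)s}{1+(n-1)s}\le\frac{su}{1+u}.$$

Given $S_i$, the samples $(X_j)_{j\ne i}$ are independent of $(\theta,X_i)$. So the probability of a leaf $v$ given $(X,Y)$ has the form $a_v(X)b_v(Y)$, with the same functions $a_v,b_v\in[0,1]$ under both laws.

Let $\imath=\log\big(a_\Pi(X)b_\Pi(Y)/\mathbb P(\Pi)\big)$. Its mean is at most $(1+\epsilon)J$, and its negative part has mean at most $\mathbb Ee^{-\imath}\le1$. Therefore
$$\mathbb P(\imath\le(1+2\epsilon)J)\ge\epsilon/2.$$
Also $\mathbb E\log(1/a_\Pi(X))\le H(\Pi\mid X,Y)\le Q$, so $a_\Pi(X)>e^{-Q^2}$ w.h.p. Define
$$\Phi=\sum_{v\in G_i}\ \sum_{0\le k\le Q^2}a_v(X)\mathbf 1\{e^{-k-1}<a_v(X)\le e^{-k}\}\cdot b_v(Y)\mathbf 1\{b_v(Y)\le e^{k+1+(1+2\epsilon)J}\mathbb P(v)\}.$$

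By (C.4), the weight of $\Phi$ is at most $(Q^2+1)e^{1+(1+2\epsilon)J}\le e^{(1+3\epsilon)J}$. The sum retains every outcome with $\Pi\in G_i$, $\imath\le(1+2\epsilon)J$ and $a_\Pi(X)>e^{-Q^2}$. Hence
$$\mathbb E_c\Phi\ge\epsilon/2-o(1),\qquad\mathbb E_{-c}\Phi\le\mathbb P_{i,-1}(G_i)\le L^2\delta .$$
Lemma D.4 and (C.3) give
$$(1-o(1))\sqrt{2L}\le2c\sqrt{(1+3\epsilon)\mathcal V(J)}\le2\sqrt{(1+3\epsilon)\gamma}.$$
In this case $\gamma=(1-c_1+o(1))L/2$, so we have a contradiction for small $\epsilon$.

### Step 3. The case $L_0\gtrsim L$

Now $u\to\infty$. By (C.3),
$$\gamma':=(1+3\epsilon)s\mathcal V(J)=(1+3\epsilon+o(1))\gamma .$$
Under $\mathbb P_{i,t}$, the pair $(X_i/\sqrt{1+s},\,\theta/\sqrt s)$ is standard with correlation $t\sqrt{s/(1+s)}$. For an event $E$ determined by $(\theta,\Pi)$, the function $\mathbb P_{i,t}(E\mid X_i,\theta)$ does not depend on $t$. If its weight is at most $e^{(1+3\epsilon)J}$, Lemma D.4 gives
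$$|\psi(\mathbb P_{i,t}(E))-\psi(\mathbb P_{i,t'}(E))|\le(1+o(1))|t-t'|\sqrt{\gamma'}.\tag{C.5}$$

Define $\Lambda$ and $t$ by
$$\Lambda=e^{(1-\epsilon)L_0},\qquad(1-t)\sqrt{\gamma'}=\sqrt{2(1-2\epsilon)L_0}.\tag{C.6}$$
Since $\gamma'\ge\frac34\gamma^*\ge\frac32L_0$, we have $t\in[-1,1]$.

Let $F_{v,j}(\theta)$ and $F^t_{v,j}(\theta)$ be the conditional means of $a_{v,j}(X_j)$ given $\theta$, under $\mathbb P$ and $\mathbb P_{j,t}$ respectively. Then $\mathbb P(v\mid\theta)=\prod_jF_{v,j}$, and $M_i(v)=F^t_{v,i}/F_{v,i}$ is the likelihood ratio of $\mathbb P_{i,t}$ to $\mathbb P$ at $(\theta,v)$. For a given $\theta$:

- the vertex $v$ is *regular* if $\mathbb P(v\mid\theta)\le e^{(1+\epsilon)J}\mathbb P(v)$;
- player $i$ is *heavy* at $v$ if $F_{v,i}(\theta)<e^{-\epsilon J}$.

If $v$ is regular and $i$ is not heavy at $v$, then
$$\prod_{j\ne i}F_{v,j}(\theta)\le e^{(1+2\epsilon)J}\mathbb P(v).\tag{C.7}$$

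**Step 3.1. The path is often regular, and few players are heavy.** Let $R$ be the event that every vertex on the path is regular. Along the path, $\imath(v)=\log(\mathbb P(v\mid\theta)/\mathbb P(v))$ is a submartingale, because its conditional mean increments are relative entropies.

Stop it at the first irregular vertex or at the leaf. The stopped value has mean at most $I(\theta;\Pi)$, which is at most $J$ by Lemma D.5. Its negative part has mean at most $\mathbb Ee^{-\imath}\le1$. Thus $\mathbb P(R^c)\le(J+1)/((1+\epsilon)J)$, and
$$\mathbb P(R)\ge\epsilon/2.\tag{C.8}$$

Next, $\mathbb E\sum_i\log(1/F_{\Pi,i})=H(\Pi\mid\theta)\le Q$. By (C.4), the fraction $\phi$ of players that are heavy at the leaf satisfies
$$\mathbb E\phi\le\frac Q{\epsilon Jn}\lesssim\frac1{\epsilon u}.\tag{C.9}$$

**Step 3.2. The likelihood ratios average to one.** For each $i$, stop at the first vertex that is irregular, has $i$ heavy, has $M_i>\Lambda$, or is a leaf. Let $M_i^\circ$ be the value of $M_i$ there, and put $U_i=M_i^\circ\mathbf 1\{M_i^\circ\le\Lambda\}$.

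We first bound the weight of the event $\{M_i^\circ>\Lambda\}$. Its conditional probability is $\sum_va_{v,i}(X_i)b_v(\theta)$, where
$$b_v(\theta)=\mathbf 1\{i\text{ stops at }v,\ M_i(v)>\Lambda\}\prod_{j\ne i}F_{v,j}(\theta).$$
If $b_v(\theta)\ne0$, the parent $v'$ of $v$ is not a stopping vertex. Since $M_i$ changed between $v'$ and $v$, player $i$ wrote that bit, so the product has the same value at $v'$. By (C.7), $\|b_v\|_\infty\le e^{(1+2\epsilon)J}\mathbb P(v')$. The weight is therefore at most $2De^{(1+2\epsilon)J}\le e^{(1+3\epsilon)J}$.

Markov's inequality gives $\mathbb P(M_i^\circ>\Lambda)\le1/\Lambda$. By (C.5) and (C.6),
$$\psi\big(\mathbb P_{i,t}(M_i^\circ>\Lambda)\big)\ge\sqrt{2(1-\epsilon)L_0}-(1+o(1))\sqrt{2(1-2\epsilon)L_0}\to\infty .$$
Hence $\mathbb EU_i=\mathbb P_{i,t}(M_i^\circ\le\Lambda)=1-o(1)$, uniformly in $i$.

Given $\theta$, each stopped process $M_i$ is a martingale under $\mathbb P$. At each step only the writer's process moves, and the writer is determined by the current vertex. So the product of two different stopped processes is also a martingale. This gives
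$$\mathbb EU_iU_j\le\mathbb EM_i^\circ M_j^\circ=1\qquad(i\ne j).$$
Also $\mathbb EU_i^2\le\Lambda\le n^{1-\epsilon}$. For $\bar U=n^{-1}\sum_iU_i$ we conclude that
$$\mathbb E(\bar U-1)^2=o(1).\tag{C.10}$$

**Step 3.3. Putting the pieces together.** Let $E_i$ be the event that $\Pi\in G_i$, that $\Pi$ is regular, and that $i$ is not heavy at $\Pi$. By (C.7), its weight is at most $e^{(1+2\epsilon)J}$.

On $R\cap E_i$, player $i$ is never heavy, because $F_{v,i}$ decreases along the path. So either $U_i=0$ or $U_i=M_i(\Pi)$. On $R\cap G$, the event $E_i$ fails for at most $(\delta+\phi)n$ indices. Therefore
$$\frac1n\sum_i\mathbb P_{i,t}(E_i)=\frac1n\sum_i\mathbb E[M_i(\Pi)\mathbf 1_{E_i}]\ge\mathbb E[\bar U\mathbf 1_{R\cap G}]-\Lambda(\delta+\mathbb E\phi)\ge\frac\epsilon2-o(1).$$
The last step uses (C.8)–(C.10) and $\Lambda(\delta+1/u)\lesssim e^{-\epsilon L_0}\to0$.

A positive fraction of the indices thus have $\mathbb P_{i,t}(E_i)\ge\epsilon/4$. Choose one that also satisfies (C.2), so that $\mathbb P_{i,-1}(E_i)\le L^2\delta$. By (C.5),
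$$(1+t)\sqrt{\gamma'}\ge(1-o(1))\sqrt{2L}.$$
Adding (C.6) gives
$$2\sqrt{\gamma'}\ge(1-o(1))\sqrt{2L}+\sqrt{2(1-2\epsilon)L_0},$$
and hence $\gamma'\ge(1-2\epsilon-o(1))\gamma^*$. But $\gamma'=(1+3\epsilon+o(1))(1-c_1)\gamma^*$, which is a contradiction for small $\epsilon$. ∎

## Appendix D. Technical Lemmas

**Lemma D.1 (The budget).** Under Assumption 2.1, let $L/4\le\gamma\le(2+\nu/2)L$, $\kappa=\gamma/r^2$ and $\rho=\Gamma^{-1}(\gamma)$. Then
$$1-\rho\gtrsim1,\qquad(1+u)\rho\asymp\kappa,\qquad B(\gamma)\asymp\frac L{s^2},\qquad B(\gamma)=(1+O(\kappa))\frac{1+u}{2+u}\cdot\frac\gamma{2s^2\log2}.$$
For small $\epsilon$, changing $\gamma$ or $\Delta$ by a factor $1+O(\epsilon)$ changes $B(\gamma)$ by a factor $1+O(\epsilon)$. Changing $\Delta$ by a factor $1+o(1)$ changes $B^*$ by a factor $1+o(1)$. Doubling $\Delta$ does not increase $B^*$.

*Proof.* Since $(1-\rho)^2/(1+u\rho)=1-\kappa\gtrsim1$, we have $1-\rho\gtrsim1$ and $u\rho\lesssim1$. The displayed estimates now follow from
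$$\kappa=\frac{\rho(2+u-\rho)}{1+u\rho},\qquad\frac{np}{r^2}=\frac{1+u}{s^2}.$$
They remain valid up to $\gamma=(2+3\nu/4)L$. The function $\Gamma$ is concave, so $B$ is convex, and the estimates imply $\gamma B'(\gamma)\lesssim B(\gamma)$.

By the second form in (2.1), multiplying $\Delta^2$ by $c\ge1$ multiplies $\Gamma(\rho)$ by a factor in $[c,c^2]$. It changes $L_0$ by at most $\log c$. This proves the continuity claims. The last claim follows by taking $c=4$, because $\gamma^*\in[L/2,2L]$. ∎

**Lemma D.2 (Publishing a share).** Fix $\beta\in(0,1)$. Let $p\ge n^{1/4}$, let $\rho$ be bounded away from one, and let $X\sim\mathcal N(\mu,I_p)$ with $\|\mu\|_\infty=o(1)$. Using public randomness, polynomial time and
$$\frac p2\log_2\frac1{1-\rho}+2\beta^3p$$
bits, the holder of $X$ can publish a vector $A$ such that $(X,A)$ is within total variation distance $O(n^{-2})$ of $X$ paired with a $\rho$-share.

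*Proof.* Cut the coordinates into blocks of sizes $d\in[C_\beta\log p,\,2C_\beta\log p]$ and treat the blocks independently. On one block, let $g_x$ be the density of $\mathcal N(\sqrt\rho x,(1-\rho)I_d)$ relative to $\mathcal N(0,I_d)$. For an ideal share,
$$\log g_X(A)=\frac d2\log\frac1{1-\rho}+\frac{\|A\|^2-\|Z\|^2}2 .$$
Let $\pi(X)$ be the conditional probability that this exceeds $\lambda=\frac d2\log\frac1{1-\rho}+\beta^3d$. By $\chi^2$ tail bounds, $\mathbb E\pi(X)\lesssim e^{-c\beta^6d}$.

The player scans $\lceil de^\lambda\rceil$ public standard Gaussian candidates. It accepts a candidate $y$ with probability $e^{-\lambda}g_X(y)\mathbf 1\{g_X(y)\le e^\lambda\}$. It writes the index of the first accepted candidate, or index 1 if there is none.

An accepted candidate has the ideal law conditioned on $g_X\le e^\lambda$. The total variation error given $X$ is therefore at most
$$\pi(X)+e^{-d(1-\pi(X))}\le3\pi(X)+e^{-d/2}.$$
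For large $C_\beta$ its mean is $O(p^{-9})$, and the sum over the blocks is $O(n^{-2})$. Each index takes $\lambda/\log2+O(\log d)$ bits, and each list has length polynomial in $p$. ∎

The next two lemmas use the notation $\mathbb E_c$, $\mathcal V$, $\psi$ and the notion of weight from Appendix C.

**Lemma D.3 (Curvature in the correlation).** Let $\Phi$ have weight at most $e^x$ with $x\ge0$, and suppose $\Phi$ is not almost everywhere zero. Put $f(c)=-\log\mathbb E_c\Phi$. For $|c|<1$ and $0<\epsilon\le1$,
$$(1-|c|)^2f''(c)\le(1+\epsilon)\mathcal V(x)+6f(c)/\epsilon .$$

*Proof.* With independent standard Gaussian vectors $W,\xi,\zeta$, write
$$X=\sqrt{|c|}\,W+\sqrt{1-|c|}\,\xi,\qquad Y=\operatorname{sign}(c)\sqrt{|c|}\,W+\sqrt{1-|c|}\,\zeta .$$
Giving $(\xi,\zeta)$ correlation $z$ changes $c$ to $c+(1-|c|)z$. The logarithm of the corresponding density ratio is
$$z\langle\xi,\zeta\rangle+\frac{z^2}2\big(p-\|\xi\|^2-\|\zeta\|^2\big)+O(z^3).$$

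Abbreviate $f=f(c)$. Let $\tilde{\mathbb P}$ be the law of $(v,W,\xi,\zeta)$ with density $e^fa_v(X)b_v(Y)$ relative to counting measure times Gaussian measure. Put $q=\tilde{\mathbb E}(\|\xi\|^2+\|\zeta\|^2)-2p$. Since $\Phi$ is bounded, we may differentiate twice under the integral at $z=0$, which gives
$$(1-|c|)^2f''(c)=p+q-\widetilde{\operatorname{Var}}\langle\xi,\zeta\rangle.\tag{D.1}$$

Under $\tilde{\mathbb P}$, given $(v,W)$, the vectors $\xi$ and $\zeta$ are independent. Call their conditional covariances $\Sigma_1$ and $\Sigma_2$. The conditional variance of $\langle\xi,\zeta\rangle$ is at least $\operatorname{tr}\Sigma_1\Sigma_2$. By the AM–GM and Jensen inequalities,
$$\widetilde{\operatorname{Var}}\langle\xi,\zeta\rangle\ge p\exp\Big(\frac1p\tilde{\mathbb E}\log\det\Sigma_1\Sigma_2\Big).\tag{D.2}$$

Let $g_v(W)=\mathbb E[a_v(X)b_v(Y)\mid W]$. The conditional law of $(\xi,\zeta)$ has density $a_vb_v/g_v$ relative to the standard Gaussian. Hence
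$$\tilde h(\xi,\zeta\mid v,W)=p\log(2\pi e)+\frac q2-\tilde{\mathbb E}\log\frac{a_vb_v}{g_v}.$$
The pair $(v,W)$ has density $e^fg_v(W)$, so Jensen's inequality gives
$$\tilde{\mathbb E}\log\frac{a_vb_v}{g_v}\le\log\tilde{\mathbb E}\frac{\|a_v\|_\infty\|b_v\|_\infty}{g_v(W)}\le f+x .$$
Gaussians maximize entropy for a given covariance. Therefore $\tilde{\mathbb E}\log\det\Sigma_1\Sigma_2\ge q-2f-2x$.

Put $\lambda=e^{-2x/p}$. By (D.2) and $e^y\ge1+y$, the variance is at least $\lambda(p+q-2f)$. So (D.1) is at most
$$(1-\lambda)(p+q)+2f.$$

Finally, the $\tilde{\mathbb P}$-density of $(W,\xi,\zeta)$ is $e^f\Phi\le e^f$. For $0<y\le1/4$ this gives
$$yq\le f+\log\mathbb Ee^{y(\chi^2_{2p}-2p)}\le f+4py^2 .$$
Taking $y=\epsilon/4$ yields $q\le\epsilon p+4f/\epsilon$. Since $(1-\lambda)p=\mathcal V(x)$, the claim follows. ∎

**Lemma D.4.** Suppose $L\to\infty$, $L=o(\mathcal V(x))$ and $c,c'\to0$. Uniformly over $\Phi$ of weight at most $e^x$,
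$$|\psi(\mathbb E_c\Phi)-\psi(\mathbb E_{c'}\Phi)|\le(1+o(1))|c-c'|\sqrt{\mathcal V(x)}.$$

*Proof.* Apply Lemma D.3 to $(\Phi+e^{-2L})/2$, which also has weight at most $e^x$. Then $\sqrt{2f(c)}=\psi(\mathbb E_c\Phi)$ and $0<f\le2L+\log2$.

Fix $\epsilon\in(0,1/2)$. For large $n$, on $[-\epsilon,\epsilon]$,
$$f''\le V:=(1+2\epsilon)(1-\epsilon)^{-2}\mathcal V(x).$$
For $|y|\le\epsilon/2$ let $z=\sqrt{2f(y)/V}$, which is $o(1)$. Taylor's theorem gives
$$0\le\min_\pm f(y\pm z)\le2f(y)-|f'(y)|z .$$
Hence $|(\sqrt{2f})'(y)|\le\sqrt V$. Integrate from $c$ to $c'$ and let $\epsilon\to0$. ∎

**Lemma D.5 (Information in the transcript).** Let $\theta\sim\mathcal N(0,sI)$, $X_j=\theta+\varepsilon_j$ and $S_i=\sum_{j\ne i}X_j$. Suppose a finite protocol without public randomness has $H(\Pi)\le Q=\frac{np}2\log\frac1{1-\rho}$. Then
$$I(\theta;\Pi)\le\frac p2\log(1+u\rho),\qquad\frac1n\sum_iI(X_i,S_i;\Pi)\le\frac p2\log\frac{1+u\rho}{(1-\rho)^2}.$$

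*Proof.* We follow Oohama [13]. The entropy power inequality [18] states that
$$e^{2h(\sum Y_j)/p}\ge\sum e^{2h(Y_j)/p}$$
for independent vectors in $\mathbb R^p$. By convexity of log-sum-exp, it also holds for the conditional entropies of conditionally independent vectors.

The samples are independent given $\theta$. By the product form of the protocol, they are also independent given $(\theta,\Pi)$. So the numbers $I_j=I(X_j;\Pi\mid\theta)$ sum to $I(X_1,\dots,X_n;\Pi\mid\theta)\le Q$. The entropy power and AM–GM inequalities give, for every nonempty set $T$ of players,
$$I\Big(\sum_{j\in T}X_j;\Pi\ \Big|\ \theta\Big)\le\frac1{|T|}\sum_{j\in T}I_j.\tag{D.3}$$

Let $S=\sum_jX_j$. By (D.3), $I(S;\Pi)\le I(\theta;\Pi)+Q/n$. Write $\theta=\frac s{1+u}S+\xi$. The first term has covariance $\frac{su}{1+u}I$, and $\xi\sim\mathcal N(0,\frac s{1+u}I)$ is independent of the samples and of $\Pi$. With $y=e^{-2I(\theta;\Pi)/p}$, the entropy power inequality given $\Pi$ yields
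$$y\ge\frac u{1+u}e^{-2I(S;\Pi)/p}+\frac1{1+u}\ge\frac{u(1-\rho)y+1}{1+u}.$$
Thus $y\ge1/(1+u\rho)$, which is the first claim.

By conditional independence and (D.3),
$$I(X_i,S_i;\Pi)\le I(\theta;\Pi)+I_i+\frac1{n-1}\sum_{j\ne i}I_j .$$
The average of the right side over $i$ is at most $\frac p2\log(1+u\rho)+2Q/n$, which is the second claim. ∎
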